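# Global Convergence of Langevin Dynamics Based Algorithms at a Polynomial Rate with Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the global convergence of Langevin dynamics based algorithms can be improved by changing only the joint law of the injected noise. Existing guarantees for reaching an $\epsilon$-global minimizer in dimension $d$ require $\exp(\tilde O(d/\epsilon))$ iterations. For $d\ge2$, we construct a sequence of standard Gaussian vectors that are dependent across iterations but independent of the objective. With this noise, gradient Langevin dynamics (GLD) has expected last-iterate error at most $\epsilon$ after $(d/\epsilon)^{O(d)}$ iterations, at a constant step size and temperature. The same holds for its stochastic gradient (SGLD) and variance reduced (SVRG-LD) versions. The guarantee covers every smooth objective that is constant outside a ball, and every smooth dissipative objective after a truncation outside a ball containing its critical points. For $\epsilon\lesssim 1/d$, it matches the oracle lower bound for all algorithms up to the constant in the exponent. On the same function class, independent noise needs $\exp(\Omega(d/\epsilon))$ iterations under every schedule of temperatures and stable step sizes.

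## 1 Introduction

Our subject is the global solution of the finite-sum problem
$$\min_{x\in\mathbb R^d}F_n(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1.1}$$
whose components are smooth and need not be convex. Langevin dynamics based algorithms approach (1.1) through the recursion
$$X_{k+1}=X_k-\eta g_k+\sqrt{2\eta/\beta}\,\xi_k,\qquad X_0=0.\tag{1.2}$$
Here $g_k$ estimates $\nabla F_n(X_k)$, $\eta$ is the step size, $\beta$ is the inverse temperature, and $\xi_k\sim N(0,I_d)$. The recursion never evaluates $F_n$, compares no candidates, and returns its last iterate.

Raginsky et al. [18] and Xu, Chen, Zou and Gu [21] proved non-asymptotic global guarantees for (1.2). The bound of [21] states that GLD comes within $\epsilon$ of an *almost minimizer* in $\tilde O(d/(\lambda\epsilon))$ iterations, where $\lambda$ is the spectral gap of the chain. The almost minimizer has error $O(d\log(\beta+1)/\beta)$, so a total error of $\epsilon$ calls for $\beta=\tilde\Theta(d/\epsilon)$. At this temperature the inverse gap can be exponential in $d/\epsilon$. Later analyses [10, 14] sharpened the dependence on the gap or on the log-Sobolev constant, but their bounds remain polynomial in these quantities.

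By contrast, the oracle complexity of smooth global optimization is polynomial in $1/\epsilon$ in each dimension [15]. One might attribute the difference to the lack of memory and of function values in (1.2). We show that it is due to the independence of the $\xi_k$.

### 1.1 Our Contributions

- We construct one joint law for $(\xi_k)$, with standard Gaussian marginals, under which (1.2) reaches expected error $\epsilon$ in $(d/\epsilon)^{O(d)}$ iterations on every smooth objective that is constant outside a ball. For $\epsilon\lesssim1/d$, the exponent is optimal up to a constant factor.
- The same noise serves GLD, SGLD and SVRG-LD. SGLD may use batch size one, so its gradient complexity does not depend on $n$. A fixed truncation extends the result to the smooth dissipative class of [21].
- To compare on equal terms, we give a short proof that independent noise needs $\exp(\Omega(d/\epsilon))$ iterations on both classes, even when the temperature schedule is not monotone.

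The constant in our exponent is large. The construction shows what the recursion can achieve and is not proposed as a practical method.

### 1.2 Additional Related Work

The exponential cost of crossing barriers with independent noise is classical in metastability and annealing [4, 5, 9]. Tang and Zhou [19] give rates for discretized annealing. At fixed temperature, the recent bound of Naldi et al. [14] is $\tilde O(\beta^2dC_{\rm LS}^2/\epsilon^2)$ iterations, where the log-Sobolev constant $C_{\rm LS}$ can be exponential in $\beta$. Kontoyiannis and Meyn [11] study restarts and modified cooling, and Ozgul et al. [23] exhibit objectives on which a decaying learning rate gives an exponential gain.

Dependent perturbations are known to smooth a system. This is the principle of dither [22], and it underlies the anticorrelated noise of Orvieto et al. [16]. Smoothing gives global convergence under structural conditions on the objective [8]. We impose no such conditions.

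Several of our tools come from control theory. Motion along Lie brackets is classical and is used in extremum seeking [7]. Steering a family of unknown systems with one input is the subject of ensemble control [1, 12]. Producing functions of an unknown parameter from rotations and Fourier series is an idea of Pryor and Khaneja [17]. Computing with commutators in bounded memory goes back to Barrington [2] and Ben-Or and Cleve [3]. Here the unknown is an entire function, and all the required operations must be extracted from its own descent flow at polynomial cost. To our knowledge, no polynomial global rate was known for (1.2) with noise independent of the objective.

### 1.3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the coordinate vectors, and $E_{jk}=e_je_k^\top$. In all formal statements and proofs, $O(1)$ denotes an absolute constant, independent of $d$.

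**Flows and brackets.** The time-$t$ flow of a vector field $v$ is denoted $e^{tv}$. The Lie bracket is $[v,w]=(Dw)v-(Dv)w$. Taylor expansion gives
$$e^{-sw}e^{-sv}e^{sw}e^{sv}x=x+s^2[v,w](x)+O(s^3),\tag{1.3}$$
with a constant that is polynomial in the local $C^2$ norms of $v$ and $w$.

## 2 Review of Langevin Dynamics Based Algorithms

The three algorithms analyzed in [21] differ in the estimator $g_k$ used in (1.2). Let $I_k$ be a uniformly random subset of $\{1,\dots,n\}$ of a fixed size.

- **GLD** uses $g_k=\nabla F_n(X_k)$.
- **SGLD** [20] uses $g_k=|I_k|^{-1}\sum_{i\in I_k}\nabla f_i(X_k)$.
- **SVRG-LD** [6] uses $g_k=|I_k|^{-1}\sum_{i\in I_k}\big(\nabla f_i(X_k)-\nabla f_i(\tilde X)\big)+\nabla F_n(\tilde X)$, where $\tilde X$ is the iterate at the start of the current epoch.

We keep these updates. The whole sequence $(\xi_k)$ is drawn before the run, from a law that does not depend on the objective. The mini-batches are independent of each other and of this sequence.

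## 3 Main Theory

The first two assumptions are those of [21]. The third is an alternative to the second.

**Assumption 3.1 (Smoothness).** Each $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2 (Dissipative).** For some $m,b>0$ and all $x$, $\langle\nabla F_n(x),x\rangle\ge m\|x\|^2-b$.

**Assumption 3.3 (Constant outside a ball).** Each $f_i$ is constant on $\{\|x\|\ge R\}$.

Our main result is the following.

**Theorem 3.4 (Dependent noise).** Let $d\ge2$, $M,R,\beta>0$ and $0<\epsilon\le MR^2/2$. Put
$$\bar N=\Big(\frac{dMR^2}{\epsilon}\Big)^d+\beta MR^2+\frac1{\beta MR^2}.$$
There exist a step size $\eta\le1/M$, an integer $K\le\bar N^{O(1)}$ and a joint law for $(\xi_0,\dots,\xi_{K-1})$, all depending only on $(d,M,R,\beta,\epsilon)$, with these properties.

1. Every $\xi_k$ has law $N(0,I_d)$.
2. Under Assumptions 3.1 and 3.3, each of GLD, SGLD and SVRG-LD, with any batch size and epoch length, satisfies
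$$\mathbb E[F_n(X_K)]-\min F_n\le\epsilon.$$

Under Assumption 3.2, all critical points lie in the ball of radius $R_0=\sqrt{b/m}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\varphi(x)=\chi(\|x\|/R_0)\,x$. The truncated component $f_i\circ\varphi$ agrees with $f_i$ on that ball, and its gradient costs one evaluation of $\nabla f_i$.

**Corollary 3.5 (Dissipative objectives).** Let $d\ge2$, and suppose that Assumptions 3.1 and 3.2 hold and $\max_i\|\nabla f_i(0)\|\le G$. Put $D=MR_0^2+GR_0$, and let $\epsilon\le D/2$ and $\beta=d/\epsilon$. Run any of the three algorithms on the components $f_i\circ\varphi$, with noise given by Theorem 3.4. Then
$$\mathbb E[F_n(\varphi(X_K))]-\min F_n\le\epsilon\qquad\text{with}\qquad K\le(dD/\epsilon)^{O(d)}.$$

The next theorem shows that the dependence is necessary.

**Theorem 3.6 (Independent noise).** There is an absolute $c_0>0$ with the following property. For $d\ge2$ and $\epsilon\le c_0MR^2$, there is a function $F$ satisfying Assumptions 3.1 and 3.3, with $n=1$, such that every recursion
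$$X_{k+1}=X_k-\eta_k\nabla F(X_k)+\sigma_k\xi_k,\qquad X_0=0,$$
with deterministic $\eta_k\in[0,1/M]$, $\sigma_k\ge0$ and independent $\xi_k\sim N(0,I_d)$ satisfies
$$\mathbb E[F(X_K)]-\min F>\epsilon\qquad\text{for all }K\le\exp(c_0dMR^2/\epsilon).$$
The same holds with Assumption 3.2, for $m=M/2$ and $b=MR^2/2$, in place of Assumption 3.3.

With one component the three algorithms coincide, so Theorem 3.6 applies to all of them. We also recall the classical oracle bound [13, 15].

**Proposition 3.7 (Any algorithm).** A randomized algorithm with expected error at most $\epsilon$ under Assumptions 3.1 and 3.3 needs at least $\frac12\big(MR^2/(512\epsilon)\big)^{d/2}-1$ value or gradient queries.

**Table 1.** Iterations needed for total error $\epsilon$, with the class parameters fixed.

| Setting | Bound | Source |
|---|---|---|
| Independent noise, upper bound | $\exp(\tilde O(d/\epsilon))$ | [14, 18], dissipative class |
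| Independent noise, lower bound | $\exp(\Omega(d/\epsilon))$ | Theorem 3.6 |
| Dependent noise, upper bound | $(d/\epsilon)^{O(d)}$ | Theorem 3.4, Corollary 3.5 |
| Any algorithm, lower bound | $(1/\epsilon)^{\Omega(d)}$ | Proposition 3.7 |

**Remark 3.8.** Let $\epsilon$ be at most a small constant times $MR^2/d$. Under Assumptions 3.1 and 3.3, the best noise law for (1.2) then has
$$\log K=\Theta\big(d\log(MR^2/\epsilon)\big).$$
Memory, adaptivity and function values can therefore improve on this recursion only polynomially.

**Remark 3.9.** Our noise is a mixture of centered Gaussian sequences, and we do not claim that it is jointly Gaussian. Its effect has nothing to do with the Gibbs measure. Changing one sign in the proof of Lemma 4.6 gives a noise with the same marginals that drives (1.2) to an $\epsilon$-global *maximizer*.

## 4 Proof Sketch of the Main Results

This section states the main lemmas and derives Theorem 3.4 from them. The appendices contain the remaining proofs in full.

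### 4.1 Roadmap of the Proof

After rescaling and subtracting constants, we may assume that $M=R=1$ and that all components vanish outside the unit ball. Then $F=F_n$ satisfies $\|\nabla F\|\le1$ and $|F|\le1/2$. Fix an accuracy $\delta\le1/10$ and put
$$\rho=d/\delta,\qquad N=\rho^d,\qquad \mathbb B_L=\{x:\|x\|\le L^{1/d}\}.$$
If $\sup|F|<\delta$, every point is a $2\delta$-minimizer. In Definition 4.1 and Lemmas 4.2–4.5, $F$ ranges over the normalized objectives with $\sup|F|\ge\delta$. A quantity is *known* if it does not depend on $F$.

The noise can shift the iterate by a known vector, or it can stay idle while the gradient acts. From these two operations we build affine vector fields, then arithmetic on numbers that depend on $F$, and finally a field that points toward a near-minimizer.

**Programs**

A *program* is a known list of instructions of two kinds:

- $\mathrm{Shift}(u)$ maps $x$ to $x+u$.
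- $\mathrm{Flow}(t)$, for $0\le t\le1$, maps $x$ to $e^{-t\nabla F}x$.

A program of *size* $P$ has at most $P$ instructions, and all its shifts have norm at most $P$. An *execution* performs the instructions in order, with an arbitrary additive error of norm at most $1/P$ after each. When programs are concatenated we add their sizes, which only reduces the permitted errors.

A random program *implements* a map $\Psi_F$ on a set *with error* $\alpha$ if the following holds for each $F$. With probability at least $1-\alpha$, every execution from every $x$ in the set ends within $\alpha$ of $\Psi_F(x)$.

**Definition 4.1.** Let $S\ge N$, and let $v=v_F$ be a vector field depending on $F$.

- The field is *tame at scale $S$*, with exponent $C$, if for every $L\ge S$ it and its first two derivatives are bounded by $L^C$ on $\mathbb B_L$.
- It is *realizable at scale $S$* if, in addition, for all $L\ge S$, $|t|\le L^{-2C}$ and $\alpha\in(0,1)$, a random program of size at most $(L/\alpha)^C$ implements $e^{tv}$ on $\mathbb B_L$ with error $\alpha$.

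When no scale is named, the scale is $N$.

In every rule below, the exponent of the output is bounded in terms of the exponents in the hypotheses alone. We apply rules to many fields in parallel, but we nest them only to an absolutely bounded depth. All exponents are therefore $O(1)$.

**Lemma 4.2 (Closure rules).** Let $S\ge N$.

(a) Let $v$ be tame at scale $S$. Suppose that for every $L\ge S$ one can draw, independently of $F$, a sum $\tilde v=\sum_{i\le q}\mu_iv_i$ with $q,|\mu_i|\le L^{O(1)}$ and with each $v_i$ realizable at scale $L$. Suppose also that for each $F$, with probability at least $1-1/L$, we have $\|v-\tilde v\|\le1/L$ on $\mathbb B_L$. Then $v$ is realizable at scale $S$.

(b) If $v,w$ are realizable at scale $S$ and $[v,w]$ is tame at that scale, then $[v,w]$ is realizable at scale $S$.

(c) Let $a(x)=\Gamma x+a_0$ be realizable at scale $S$, and let $0\le T\le S^{O(1)}$ be known. Assume
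$$\|e^{t\Gamma}\|\le S^{O(1)}\quad(|t|\le T),\qquad \|e^{ta}x\|\le S^{O(1)/d}(1+\|x\|)\quad(0\le t\le T).$$
Then for $L\ge S$, the map $\Psi=e^{Ta}$ can be implemented on $\mathbb B_L$ with error $\alpha$ in size $(L/\alpha)^{O(1)}$. If $v$ is realizable at scale $S$, so is its pull-back $x\mapsto e^{-T\Gamma}v(\Psi(x))$.

Known constant fields of norm $S^{O(1)}$ are realizable at scale $S$ by a single shift. Rule (c) therefore allows translating a field by a known vector of norm $S^{O(1)/d}$.

**Step 1: Affine fields from an unknown objective**

Let $\kappa$ be the density of $s(U_1+\dots+U_{4d})$, where the $U_i$ are independent and uniform on $[-1,1]^d$ and $s=\delta/(8d^{3/2})$. Put
$$\tilde F=F*\kappa,\qquad H=\nabla^2\tilde F,\qquad Q=\int H(y)^2\,dy.$$
Then $|\tilde F-F|\le\delta/2$, and $\tilde F$ vanishes outside the ball of radius $2$. Lemma C.1 shows that
$$N^{-O(1)}\le\lambda_{\min}(Q)\le\operatorname{tr}Q\le N^{O(1)},\qquad \operatorname{tr}Q/\lambda_{\min}(Q)\le\rho^{O(1)}.\tag{4.1}$$
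For a matrix $A$, define
$$V_A(x)=\int H(y)^2A(x-y)\,dy=QAx-z_A,\qquad \|z_A\|\le2\|A\|\operatorname{tr}Q.\tag{4.2}$$

**Lemma 4.3.** The field $\nabla\tilde F$ is realizable, and so is $V_A$ for every known $A$ with $\|A\|\le1$. If $w$ is a realizable constant field, then $w_kV_{E_{jk}}$ is realizable for all $j,k$.

**Step 2: Arithmetic**

A bracket of two fields $V_A$ generates a rotation. Running it for a long time produces cosines of unknown quantities without exponential growth of errors.

**Lemma 4.4.** There is a realizable constant field $p$ with $p_1=1$ for which the following holds. Call a number $\sigma=\sigma(F)$ *computable* if $\sigma p$ is realizable.

(a) Every coordinate of a realizable constant field is computable.

(b) If the entries of $A$ are computable, then $V_A$ is realizable.

(c) Let $\sigma$ be computable. Let $g$ be a known function whose absolute value and Lipschitz constant are at most $N^{O(1)}$ on a known interval containing all values of $\sigma$. Then $g(\sigma)$ is computable.

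By Lemma 4.2(a), computable numbers are closed under known linear combinations with $N^{O(1)}$ terms and coefficients, and under the limits described there. They are closed under products because $4xy=(x+y)^2-(x-y)^2$.

**Step 3: Reading function values and selecting the best**

**Lemma 4.5.** There is a point $c=c(F)$ with $\|c\|\le\rho^{O(1)}$ such that:

(a) the field $x\mapsto x-c-w$ is realizable whenever the coordinates of $w$ are computable;

(b) $\tilde F(c+a)$ is computable for every known $a$ with $\|a\|\le\rho^{O(1)}$.

**Lemma 4.6.** There is a random program of size $N^{O(1)}$ with the following property. For every normalized $F$, with probability at least $1-2\delta$, every execution starting in the ball of radius $2$ ends at a point $x$ with $F(x)\le\min F+4\delta$.

### 4.2 Proof of Theorem 3.4

The normalization $M=R=1$ replaces $\epsilon$ by $\epsilon/(MR^2)$ and $\beta$ by $\beta MR^2$. Put $\tau=\epsilon/6$ and $\delta=\tau^3$. Draw the program of Lemma 4.6, whose size we may take to be an integer $P\le\bar N^{O(1)}$. Let $1/\eta\ge16P$ be an even integer, chosen below, and let $K=P/\eta$.

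**From instructions to iterations.** We assign to each instruction a block of iterations and vectors $u_k$.

- $\mathrm{Flow}(t)$ receives $2\lfloor t/(2\eta)\rfloor$ iterations, with $u_k=0$.
- $\mathrm{Shift}(u)$ receives $2n_0$ iterations, where $n_0=\lceil1/(16P\eta)\rceil$, with $u_k=u/(2n_0)$.

Prepend at most $P$ Flow instructions so that the total number of iterations is exactly $K$. We have $u_{2j}=u_{2j+1}$ and $\|u_k\|\le8P^2\eta$.

**The noise.** Given the program, draw independent variables
$$\nu\sim N(0,\tau^{-2}),\qquad \zeta_{2j}\sim N\big(0,\ (2\eta/\beta)I_d-\tau^{-2}u_{2j}u_{2j}^\top\big).$$
The covariance is positive semidefinite when $\eta\le\tau^2/(32\beta P^4)$. Set $\zeta_{2j+1}=-\zeta_{2j}$ and
$$\sqrt{2\eta/\beta}\,\xi_k=\nu u_k+\zeta_k.$$
Given the program, each $\xi_k$ has law $N(0,I_d)$. This proves the first claim.

**The iterates execute the program.** Condition on the program and on a value of $\nu$ with $|\nu|\ge1$. The functions $f_i^\nu(y)=\nu^{-2}f_i(\nu y)$ and their average $F^\nu$ are again normalized. The points $Y_k=X_k/\nu$ satisfy
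$$Y_{k+1}=Y_k-\eta\nabla F^\nu(Y_k)+u_k+\big(\eta m_k+\zeta_k/\nu\big),$$
where $m_k$ is the error of the gradient estimator. For all three algorithms $\|m_k\|\le4$. Given the entire noise sequence, the $m_k$ are martingale differences.

Let $\Delta$ be the largest norm of a partial sum of $\eta m_k+\zeta_k/\nu$, taken from the start of a block to a point in that block. A Shift block has error at most $2n_0\eta+\Delta\le1/(4P)+\Delta$. A Flow block lasts for time at most $1$, so by Grönwall's inequality its error is $O(\eta+\Delta)$. Hence the iterates at the ends of the blocks form an execution whenever $\eta+\Delta\le c_1/P$, for a small absolute $c_1$.

The $\zeta_k$ cancel in pairs. Doob's inequality on each of the at most $2P$ blocks, together with a fourth-moment bound on each $\zeta_k$, gives
$$\mathbb P\big(\Delta>c_1/(2P)\big)=O\big(P^3\eta+P^5d^2\eta/\beta^2\big).$$
Taking $1/\eta$ of the order of a sufficiently large absolute power of $\bar N$ makes this probability at most $\delta$ and meets the other conditions on $\eta$.

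**The error.** The gradient flow preserves every centered ball of radius at least $1$. The errors in the prepended instructions sum to at most $1$, so the main program starts in the ball of radius $2$. By Lemma 4.6, given $\nu$ with $|\nu|\ge1$, we have
$$F(X_K)-\min F=\nu^2\big(F^\nu(Y_K)-\min F^\nu\big)\le4\delta\nu^2$$
with probability at least $1-3\delta$. The error never exceeds $1$, and $\mathbb P(|\nu|<1)\le\tau$. The expected error is thus at most $4\delta\tau^{-2}+3\delta+\tau\le6\tau=\epsilon$. ∎

## 5 Conclusions and Future Work

With a suitable joint law for its Gaussian inputs, the Langevin recursion attains the oracle complexity of smooth global optimization up to a constant factor in the exponent. With independent inputs it is exponentially slower in $1/\epsilon$. Bounds in terms of a spectral gap therefore describe a limitation of independent noise, which the update rule does not share.

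Two questions remain open. Our proof reverses the descent direction by averaging $\nabla F$ to zero, which is why dissipative objectives are truncated. We do not know whether a polynomial rate is possible for them without truncation. We also do not know the best constant in the exponent.

## A Proof of the Corollary and the Lower Bounds

### A.1 Proof of Corollary 3.5

We have $\|\varphi\|\le2R_0$ and $\|D\varphi\|=O(1)$, and $D\varphi$ is $O(1/R_0)$-Lipschitz. On the range of $\varphi$ we have $\|\nabla f_i\|\le G+2MR_0$. Hence $f_i\circ\varphi$ is $O(M+G/R_0)$-smooth, and it is constant outside the ball of radius $2R_0$.

A dissipative function is coercive, so $F_n$ has a global minimizer. This is a critical point and is therefore fixed by $\varphi$. Thus $\min F_n\circ\varphi=\min F_n$, and Theorem 3.4 gives the claim. ∎

### A.2 Proof of Theorem 3.6

**The objective.** Let $\alpha\le1/10$ be small, and put $a=1+\alpha$, $\gamma=\alpha/4$ and $r_0=2a-\gamma$. Let $g$ be the odd function with $g(y)=\min(y,2-y)$ for $y\ge0$. Define
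$$\Phi(y)=\min(y,ay),\qquad \tilde g(z)=\begin{cases}g(z),&z\ge0,\\ a\,g(z/a),&z\le0.\end{cases}$$
The function $\tilde g$ is $1$-Lipschitz. For $\eta\in[0,1]$, the map $y\mapsto y+\eta g(y)$ preserves signs, so
$$\Phi\big(y+\eta g(y)\big)=\Phi(y)+\eta\,\tilde g(\Phi(y)).\tag{A.1}$$

Let $v(z)=\tilde g(z)+\gamma$ for $z\le2+\gamma$. For larger $z$, put $v=0$ in the version for Assumption 3.3, and $v=\tilde g+\gamma$ in the dissipative version. In both versions $v\ge\tilde g+\gamma$.

Fix $x^*$ with $\|x^*\|=r_0$. Set $F(x)=h(\|x-x^*\|)$, where $h(0)=0$ and $h'(r)=-v(r-r_0)$. Since $h'$ is $1$-Lipschitz and $h'(0)=0$, the function $F$ is $1$-smooth. The first version is constant for $\|x\|\ge7$. The second satisfies $\|\nabla F(x)-x\|\le6.4$, and hence $\langle\nabla F(x),x\rangle\ge\|x\|^2/2-21$.

Write $z=\|x-x^*\|-r_0$. As $z$ increases, $F$ rises to $(a-\gamma)^2$ at $z=-\gamma$, then falls by $(1+\gamma)^2$, and never decreases again. Therefore $\min F=0$, and
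$$F(x)\ge(a-\gamma)^2-(1+\gamma)^2\ge\alpha\qquad\text{whenever }z\ge-\gamma.\tag{A.2}$$

**Reduction to bounded noise.** If some $\sigma_k\ge100$, start the argument just after the last such step. At that moment $z\ge0$ with probability at least $0.98$, by the bound on the Gaussian density in one coordinate. We condition on such a state. If there is no such step, start at $X_0$, where $z=0$. In both cases the remaining variances sum to at most $10^4K$.

**Coupling with a symmetric process.** Generate the noise by a Brownian motion whose clock $u$ is the accumulated variance. Between gradient steps, the process $Z=\|X-x^*\|-r_0$ satisfies the Bessel equation
$$dZ=dB+\frac{d-1}{2(Z+r_0)}\,du,$$
where $B$ is a one-dimensional Brownian motion. At a gradient step, $Z$ becomes $Z+\eta_kv(Z)$.

Let $Y$ start at $0$, follow $dY=dB$, and become $Y+\eta_kg(Y)$ at gradient steps. Since $g$ is odd, the final value of $Y$ is nonnegative with probability at least $1/2$.

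Put $U=\Phi(Y)-Z$, so that $U\le0$ initially. By (A.1), the value of $U$ after a gradient step is at most $U+\eta_k|U|-\eta_k\gamma$. Hence gradient steps do not increase $U_+$ while $U\le\gamma$. Between steps, Tanaka's formula gives
$$dU=\alpha\mathbf 1_{\{Y<0\}}\,dB-\frac{d-1}{2(Z+r_0)}\,du-d\mathcal L,$$
where $\mathcal L$ is nondecreasing because $\Phi$ is concave. If $U>0$ and $Y<0$, then $Z<0$, so the drift is at most $-(d-1)/5$.

Let $\mu=2(d-1)/(5\alpha^2)$ and $\psi(t)=e^{\mu t_+}-1-\mu t_+$. By Itô's formula, the drift of $\psi(U)$ on $\{U>0,\ Y<0\}$ is at most
$$\tfrac12\alpha^2\mu^2e^{\mu U}-\tfrac{d-1}5\mu\big(e^{\mu U}-1\big)=\tfrac12\alpha^2\mu^2.$$
Elsewhere it is nonpositive. Put $\Lambda=\mu\gamma=(d-1)/(10\alpha)$. Optional stopping gives
$$\mathbb P(\sup U\ge\gamma)\le\frac{8\cdot10^4\,\Lambda^2K}{e^\Lambda-1-\Lambda}\le0.02,$$
provided that $K\le e^{\Lambda/2}$ and $\alpha$ is below an absolute constant.

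If $Y\ge0$ and $U\le\gamma$ at the end, then $Z\ge-\gamma$. This has probability at least $0.98\cdot0.48>1/3$, so (A.2) gives $\mathbb E F(X_K)>\alpha/3$. Finally, rescale space by $R/7$ and values by $MR^2/49$, and take $\alpha=147\epsilon/(MR^2)$. ∎

### A.3 Proof of Proposition 3.7

Let $r=\sqrt{32\epsilon/M}$. The claim is trivial unless $r\le R/2$. In that case the ball of radius $R$ contains $J\ge(R/4r)^d$ disjoint balls of radius $r$. Each supports a translate of the $M$-smooth well $-4\epsilon(1-\|x\|^2/r^2)_+^2$.

Suppose that the queries and the output together number at most $J/2$. Run the algorithm on the zero function. Some ball is then avoided with probability at least $1/2$. On the well in that ball, the expected error is at least $2\epsilon$. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 4.2

We use the standard error bound for Euler's method. Let $v$ be tame with exponent $C$, and let $x_0\in\mathbb B_L$, $|t|\le L^{-2C}$ and $h=t/\ell$. Suppose that
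$$\|x_{i+1}-x_i-hv(x_i)\|\le\theta|h|\qquad\text{whenever }x_i\in\mathbb B_{L^2},$$
where $\theta\le1$. On $\mathbb B_{L^2}$, both $\|v\|$ and $\|Dv\|$ are at most $1/|t|$. The iterates therefore stay within distance $2$ of $x_0$, and Grönwall's inequality gives
$$\|x_\ell-e^{tv}x_0\|\le3(\theta+1/\ell).\tag{B.1}$$
If $|t|\le\alpha L^{-2C}$, the empty program already has error at most $\alpha$. We may thus assume that $1/|t|\le(L/\alpha)^{O(1)}$. Put $L'=(L/\alpha)^3$.

**(a)** Draw $\tilde v$ once, with parameter $L'$. For $|h|$ below a fixed negative power of $L'$, we have on $\mathbb B_{L^2}$
$$e^{h\mu_qv_q}\cdots e^{h\mu_1v_1}x=x+h\tilde v(x)+O\big(h^2L'^{\,O(1)}\big).\tag{B.2}$$
This expansion uses only bounds on the $v_i$ and their Lipschitz constants. It remains valid when each factor is implemented with error $h^2$.

Repeat this block $\ell$ times, where $\ell$ is of the order of a sufficiently large fixed power of $L'$. Then (B.1) holds with $\theta=2/L'$, so the final error is at most $\alpha$. The failure probability is at most $1/L'+\ell qh^2\le\alpha$. The size is $L'^{\,O(1)}$.

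**(b)** For $h>0$, use (1.3) with $s=\sqrt h$ as one Euler step, and implement each factor with error $s^3$. For $h<0$, interchange $v$ and $w$. Then (B.1) holds with $\theta=sL^{O(1)}$, and the failure probability is at most $4\ell s^3\le4s$. Again, a sufficiently large fixed power of $L'$ suffices for $\ell$.

**(c)** Trajectories of $a$ that start within distance $1$ of $\mathbb B_L$ stay in a ball $\mathbb B_{L^{O(1)}}$ up to time $T$, together with their unit neighborhoods. Split $[0,T]$ into $\ell=L^{O(1)}$ pieces short enough for Definition 4.1 on this ball. Implement each piece with error $\alpha'$.

The exact maps are affine, so the accumulated error is at most $\ell\alpha'\sup_{|t|\le T}\|e^{t\Gamma}\|$. The failure probability is at most $\ell\alpha'$. Taking $\alpha'=\alpha L^{-O(1)}$ proves the first claim.

The pull-back $v^*$ is tame, because $\Psi(\mathbb B_L)\subset\mathbb B_{L^{O(1)}}$. It satisfies
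$$e^{tv^*}=\Psi^{-1}\circ e^{tv}\circ\Psi.$$
Implement the three factors in turn, using the pieces of $e^{-Ta}$ for $\Psi^{-1}$. For $|t|$ below a fixed negative power of $L$, the point $y=e^{tv^*}x$ is within distance $1$ of $x$, and the middle factor has Lipschitz constant $O(1)$ near $\Psi(x)$. The last factor retraces the trajectory of $y$, so it stays in the ball above. All errors are amplified by at most $L^{O(1)}$, which proves the second claim. ∎

### B.2 Proof of Lemma 4.3

All fields in this proof are tame by Lemma C.1. For $L\ge N$, let $\mathcal K_L$ be the centered cube of half-side $L^{1/d}+2$. Its volume is $L^{O(1)}$, and its points have norm $L^{O(1)/d}$.

**Both signs of the gradient.** Since $F$ has compact support, $\int_{\mathcal K_L}\nabla F(x+a)\,da=0$ for $x\in\mathbb B_L$. The density $\kappa$ is even, so
$$\pm\nabla\tilde F(x)=-\int_{\mathcal K_L}\big(\|\kappa\|_\infty\mp\kappa(a)\big)\nabla F(x+a)\,da.$$
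The weight is nonnegative and at most $N^{O(1)}$. By Lemma C.2, each sign of $\nabla\tilde F$ is approximated, as in Lemma 4.2(a), by a sum $-\sum_i\mu_i\nabla F(x+a_i)$ with all $\mu_i\ge0$.

For small $h>0$, the flow of the $i$th term for time $h$ is the program $\mathrm{Shift}(a_i),\mathrm{Flow}(h\mu_i),\mathrm{Shift}(-a_i)$. Expansion (B.2) needs only Lipschitz bounds. The proof of Lemma 4.2(a) therefore implements the forward flows of both $\nabla\tilde F$ and $-\nabla\tilde F$. Thus $\nabla\tilde F$ is realizable.

**A bracket with positive mean.** By Lemma 4.2(b), the field $[e_i,\nabla\tilde F]=He_i$ is realizable. So is
$$W_i=-\tfrac12[\nabla\tilde F,He_i]=\tfrac12H^2e_i-\tfrac12(\partial_iH)\nabla\tilde F=H^2e_i-\tfrac14\,\partial_i\nabla\|\nabla\tilde F\|^2.\tag{B.3}$$

Let $\pi:\mathbb R^d\to\mathbb R^d$ be a known polynomial map of degree at most $2$, with coefficients bounded by $1$. Define
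$$U_\pi(x)=\sum_i\int W_i(y)\,\pi_i(x-y)\,dy=\sum_i\int W_i(x-a)\,\pi_i(a)\,da.$$
For $x\in\mathbb B_L$, the last integral may be restricted to $\mathcal K_L$. Lemma C.2 and Lemma 4.2(a),(c) show that $U_\pi$ is realizable.

If $\pi(x)=Ax$, two integrations by parts remove the last term of (B.3), and $U_\pi=V_A$. If $\pi(x)=\frac12x_k^2e_j$ and $w$ is constant, then $[w,U_\pi]=\partial_wU_\pi=w_kV_{E_{jk}}$. Lemma 4.2(b) completes the proof. ∎

### B.3 Proof of Lemma 4.4

**A rotation.** Fix $k\ne l$. Put $A=E_{kk}$, $A'=E_{kl}+E_{lk}$ and $\Omega=E_{kl}-E_{lk}$. Direct multiplication gives $AQA'-A'QA=Q_{kk}\Omega$. Hence the realizable field $\Theta=[V_{A'},V_A]$ equals
$$\Theta(x)=\Gamma x-Q(Az_{A'}-A'z_A),\qquad \Gamma=Q_{kk}\,Q\Omega.$$
The vector $Az_{A'}-A'z_A$ lies in $\operatorname{span}(e_k,e_l)$, on which $\Omega$ is an isometry. By (4.1) and (4.2), we can write
$$\Theta(x)=\Gamma(x-z),\qquad \|z\|\le4\operatorname{tr}Q/Q_{kk}\le\rho^{O(1)}.$$
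The matrix $Q^{-1/2}\Gamma Q^{1/2}$ is antisymmetric, so $\|e^{t\Gamma}\|\le\rho^{O(1)}$ for all real $t$. Therefore every realizable scalar multiple of $\Theta$ meets the hypotheses of Lemma 4.2(c) at every scale $L\ge N$, for all times up to $L^{O(1)}$.

Put $\omega=Q_{kk}(Q_{kk}Q_{ll}-Q_{kl}^2)^{1/2}$. By (4.1), $N^{-O(1)}\le\omega\le N^{O(1)}$. The vector $\Gamma x$ depends only on $x_k$ and $x_l$. The corresponding $2\times2$ block of $\Gamma$ has trace $0$ and determinant $\omega^2$. It follows that
$$(\Gamma^2)_{kk}=-\omega^2,\qquad\Gamma^3=-\omega^2\Gamma.$$
Thus $p^{(k)}=-\omega^{-2}\Gamma^2e_k$ has $k$th coordinate $1$, and
$$\tfrac12\big(e^{t\Gamma}+e^{-t\Gamma}\big)p^{(k)}=\cos(\omega t)\,p^{(k)}.\tag{B.4}$$

**Fourier synthesis.** Suppose that $\sigma\ge0$, that $\sigma\Theta$ is realizable, and that $w$ is a realizable scalar multiple of $p^{(k)}$. Let $\Lambda=N^{O(1)}$ bound $\sigma\omega$. We claim that
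$$g(\sigma\omega)\,w\ \text{ is realizable}\tag{B.5}$$
for every known $g$ whose absolute value and Lipschitz constant on $[0,\Lambda]$ are $N^{O(1)}$.

By (B.4) and Lemma 4.2(a),(c), the field $\cos(t\sigma\omega)w$ is realizable at scale $L$ for known $|t|\le L^{O(1)}$. Consider the even $2\Lambda$-periodic extension of $g$. A Fejér mean of degree $L^{O(1)}$ approximates it uniformly to any prescribed inverse power of $L$. This mean is a cosine sum with known coefficients bounded by $N^{O(1)}$. Lemma 4.2(a) gives (B.5).

**Moving a number to a chosen coordinate.** Let $w$ be a realizable constant field with $w_i=\sigma$. For a known unit vector $u$, we have $[w,V_{ue_i^\top}]=\sigma Qu$. Using this identity twice and then taking a bracket with $\Theta$, we realize in turn
$$\sigma Qe_k,\qquad \sigma Q_{kk}\,Q\Omega e_k=\sigma\Gamma e_k,\qquad \sigma\Gamma^2e_k.$$
Apply (B.5) with the rotation $\Theta$ itself and with a function $g$ that equals $-t^{-2}$ on the range of $\omega$. It shows that $\sigma p^{(k)}$ is realizable for every $k$.

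Let $p=p^{(1)}$, formed with $l=2$. This proves (a). Taking $w=e_1$ shows that $p$ is realizable.

If $\sigma$ is computable, it is the first coordinate of $\sigma p$, so $\sigma p^{(k)}$ is realizable. By Lemma 4.3, so is $\sigma V_{E_{jk}}$. Since $V_A$ is linear in $A$, part (b) follows.

**Proof of (c).** Take $(k,l)=(1,2)$. If $\sigma$ is computable, then $\sigma\Theta=[V_{A'},\sigma V_A]$ is realizable by (b). By (B.5) with $w=p$, the number $g(\sigma\omega)$ is computable whenever $\sigma\ge0$. In particular, $\omega^{-1}$ and $\omega^{-3}$ are computable.

For $\sigma$ of either sign, choose a known $\Lambda=N^{O(1)}$ with $\Lambda\ge|\sigma\omega|$. Apply the previous statement to $\sigma+\Lambda\omega^{-1}$ and to $g(\cdot-\Lambda)$. This shows that $g(\sigma\omega)$ is computable without the sign condition. Consequently,
$$\frac\sigma\omega=\tfrac14\big((\sigma+\omega^{-3})\omega\big)^2-\tfrac14\big((\sigma-\omega^{-3})\omega\big)^2$$
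is computable, and so is $g\big((\sigma/\omega)\,\omega\big)=g(\sigma)$. Where necessary, functions are extended by constants outside the interval on which they are specified. ∎

### B.4 Proof of Lemma 4.5

**Inverting $Q$.** Since $[e_j,V_I]=Qe_j$, the entries of $Q$ are computable. So are those of $\hat Q=Q/\operatorname{tr}Q$, which lie in $[-1,1]$. By (4.1), $\det\hat Q\ge\rho^{-O(d)}=N^{-O(1)}$.

Every minor of $\hat Q$ is a signed sum of at most $d!\le N$ products of $r\le d$ entries. Each such product can be formed at bounded depth by the polarization identity
$$t_1\cdots t_r=\frac1{2^rr!}\sum_{\varsigma\in\{\pm1\}^r}\varsigma_1\cdots\varsigma_r\Big(\sum_i\varsigma_it_i\Big)^r.$$
There are at most $2^d\le N$ terms. On $[-d,d]$, the function $t^r$ and its derivative are bounded by $d^d\le N$. Lemma 4.4(c) and Cramer's rule now show that the entries of $Q^{-1}$ are computable.

**Proof of (a).** By Lemma 4.4(b), the field $V_{Q^{-1}}(x)=x-c$ is realizable, where $c=z_{Q^{-1}}$. By (4.1) and (4.2), $\|c\|\le\rho^{O(1)}$.

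If $w$ has computable coordinates, the matrix $Q^{-1}we_1^\top$ has computable entries. Hence the constant field $w=[e_1,V_{Q^{-1}we_1^\top}]$ is realizable, and so is $x-c-w$.

**Proof of (b).** Let $\theta<1$ be a fixed inverse power of $L$. The flow of $-(x-c)$ for time $\log(1/\theta)$ is $x\mapsto c+\theta(x-c)$. It satisfies the hypotheses of Lemma 4.2(c) at scale $L$. Pull back $\nabla\tilde F(\cdot+a)$ by this map and multiply by $\theta$. The resulting field
$$x\mapsto\nabla\tilde F\big(c+a+\theta(x-c)\big)$$
is realizable at scale $L$. For a sufficiently high inverse power $\theta$, it is within $1/L$ of the constant $\nabla\tilde F(c+a)$ on $\mathbb B_L$. By Lemmas 4.2(a) and 4.4(a), the number $\partial_1\tilde F(c+a)$ is computable.

Finally, choose a known $T=\rho^{O(1)}$ with $T\ge\|c\|+\|a\|+2$. Then
$$\tilde F(c+a)=\int_{-T}^0\partial_1\tilde F(c+a+te_1)\,dt.$$
Riemann sums with $L^{O(1)}$ terms approximate this integral to any fixed inverse power of $L$. Lemma 4.2(a) completes the proof. ∎

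### B.5 Proof of Lemma 4.6

We may assume $\sup|F|\ge\delta$, since otherwise every point satisfies the conclusion. Choose a known $r=\rho^{O(1)}$ with $r\ge\|c\|+1$. Let $a_1,\dots,a_J$ be a $\delta$-net of the ball of radius $r$, with $J\le(3r/\delta)^d=N^{O(1)}$. Then $\min_jF(c+a_j)\le\min F+\delta$.

Put $q=\lceil J^2/\delta\rceil$ and $\gamma=\delta/(2Jq)$. To break ties, draw $\theta$ uniformly from $\{1/q,2/q,\dots,1\}$. For each value of $\theta$, the numbers
$$s_j=\tilde F(c+a_j)+\frac{\delta\theta j}{J},\qquad \pi_j=\Big(1-\frac1\gamma\sum_l(s_j-s_l)_+\Big)_+$$
are computable by Lemmas 4.4 and 4.5. Let $w$ be $\sum_j\pi_ja_j$ with each coordinate clipped to $[-r,r]$. Its coordinates are computable.

For $j\ne l$, consecutive values of $\theta$ change $s_j-s_l$ by at least $2\gamma$, always in the same direction. So at most one value of $\theta$ gives $|s_j-s_l|<\gamma$. With probability at least $1-\delta$, all the $s_j$ are therefore $\gamma$-separated.

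On this event, $\pi_j$ is the indicator of the smallest $s_j$, and $w$ is the corresponding net point. The net, the smoothing and the tie-breaking each cost at most $\delta$, so
$$F(c+w)\le\min F+3\delta.$$

By Lemma 4.5(a), the field $-(x-c-w)$ is realizable. Its flow for a suitable time $T=O(\log\rho)$ brings the ball of radius $2$ within $\delta/2$ of $c+w$. Lemma 4.2(c) implements this flow with error $\delta/2$ in size $N^{O(1)}$. Since $F$ is $1$-Lipschitz, the final error is at most $4\delta$ with probability at least $1-2\delta$. ∎

## C Proof of Auxiliary Lemmas

**Lemma C.1.** If $F$ is normalized and $\sup|F|\ge\delta$, then (4.1) holds. Moreover, $\|\kappa\|_\infty$ and the derivatives of $\tilde F$ of order at most $5$ are bounded by $N^{O(1)}$.

*Proof.* We have $\|\kappa\|_\infty\le(2s)^{-d}$. Each partial derivative can be placed on a different one of the $4d\ge8$ uniform factors of $\kappa$, at a cost of $1/s$. This gives the derivative bounds.

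Put $\mathcal E=\|\nabla\tilde F\|_{L^2}^2$, so that $\mathcal E\le\|\nabla F\|_{L^2}^2\le2^d$. A function $\phi$ supported in the ball of radius $2$ satisfies the one-dimensional Poincaré inequality $\|\phi\|_{L^2}\le2\|\partial_u\phi\|_{L^2}$ for every unit vector $u$. Since $|\tilde F|\ge\delta/4$ on some ball of radius $\delta/4$,
$$\mathcal E\ge\tfrac14\|\tilde F\|_{L^2}^2\ge\frac{\delta^2}{64}\Big(\frac{\delta}{2\sqrt d}\Big)^d\ge N^{-3}.$$
The same inequality, applied to the coordinates of $\nabla\tilde F$, gives
$$u^\top Qu=\|\partial_u\nabla\tilde F\|_{L^2}^2\ge\mathcal E/4.$$

The characteristic function of $\kappa$ satisfies $|\hat\kappa(y)|\le\big(\sqrt d/(s\|y\|)\big)^{4d}$. Let $\hat F$ be the unitary Fourier transform of $F$. Split Plancherel's formula at $\|y\|=\Xi:=\rho\sqrt d/s$ to obtain
$$\operatorname{tr}Q=\int\|y\|^4|\hat\kappa|^2|\hat F|^2\,dy\le\Xi^2\mathcal E+\Xi^4N^{-8}\|F\|_{L^2}^2\le2\Xi^4\mathcal E.$$
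The last step uses $\|F\|_{L^2}^2\le2^d\le N$. Since $\Xi=\rho^{O(1)}$, (4.1) follows. ∎

**Lemma C.2.** Let $L\ge N$, and let $\mathcal K$ be a cube of volume $L^{O(1)}$. Suppose that $\phi(x,a)\in\mathbb R^d$ is bounded by $L^{O(1)}$ and is $L^{O(1)}$-Lipschitz in $x$ on $\mathbb B_L\times\mathcal K$. Then there is $q=L^{O(1)}$, depending only on these bounds, such that independent uniform points $a_1,\dots,a_q\in\mathcal K$ satisfy
$$\sup_{x\in\mathbb B_L}\Big\|\frac{\operatorname{vol}\mathcal K}{q}\sum_{i=1}^q\phi(x,a_i)-\int_{\mathcal K}\phi(x,a)\,da\Big\|\le\frac1L$$
with probability at least $1-1/L$.

*Proof.* Both terms are $L^{O(1)}$-Lipschitz in $x$. It therefore suffices to have error $1/(2L)$ on a net of $L^{O(d)}$ points. By Hoeffding's inequality, this fails at a given point with probability at most $2d\exp(-qL^{-O(1)})$. Since $d\le L$, a union bound gives the claim when $q$ is a sufficiently large fixed power of $L$. ∎
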